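\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\introparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\dl}{\textit{ :- }}
\newcommand{\norm}[2]{\lVert #1\rVert_{#2}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\title{Parallel Query Processing over Disaggregated Storage:\\ Rounds versus Load on Matching Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the load of a parallel join depends on the number of rounds when $p$ heterogeneous machines fetch their input from a storage layer, with one server per relation, and do not communicate with each other. For every full Conjunctive Query without self-joins and every constant number $r$ of rounds, we determine the optimal load on matching databases with arbitrary cardinalities up to a factor $O(\log n)$, where $n$ is the domain size. We assume that $p=o(m/\log m)$, where $m$ is the smallest cardinality. If all cardinalities equal $m$ and the machines have bandwidths $\bw$, the load is $m/\norm{\bw}{\tau_r}$. Here $\tau_r$ is the smallest fractional vertex cover number of a set of atoms that is within distance $r-1$ of every atom. The case $r=1$ is the bound of Frisk and Koutris. Our lower bound holds for bounded-error algorithms whose messages are encoded arbitrarily. If $r=1$, or if the query is tree-like and the cardinalities are equal, it still holds when the machines may exchange $o(m)$ bits in total among themselves, in any number of steps.
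\end{abstract}

\section{Introduction}

The \emph{massively parallel computation} (MPC) model of Beame, Koutris and Suciu~\cite{BKS} judges a join algorithm by its number of communication rounds and by its \emph{load}, the most data that any machine receives. Frisk and Koutris~\cite{FK} extended the model to machines of different speeds, where machine $c$ pays $N/w_c$ for $N$ bits. For skew-free relations with $m$ tuples each, they proved that the best one-round load is $m/\norm{\bw}{\tau^*}$ up to a logarithmic factor, where $\tau^*$ is the fractional vertex cover number of the query. Their reason for studying one round was \emph{disaggregated storage}, the architecture of systems such as Snowflake~\cite{snowflake}. The data sits in a storage layer, and one would like to deliver it to the compute machines so that they never need to talk to each other.

However, keeping the machines apart does not force the algorithm to have one round. A machine can read some data, inspect it, and go back to storage for more, and this can lower the load by a polynomial factor. On $p$ identical machines, the triangle query needs load $m/p^{2/3}$ in one round. With two rounds, each machine can fetch $m/p$ tuples of one relation and then request the tuples that join with them. To know the cost of a join in this architecture, we therefore need the whole tradeoff between rounds and load.

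The difficulty is in the lower bound. The one-round bounds of~\cite{BKS,FK} allow messages to be arbitrary bit strings. In contrast, the tradeoffs of~\cite{BKS} for several rounds apply only to \emph{tuple-based} algorithms, which forward whole tuples under restricted routing rules. A storage server need not behave like this. It can reply with a Bloom filter, a sketch or a linear combination of tuples, and its choice can depend on everything the machine has learned.

In this work, we determine the tradeoff for disaggregated storage with no restriction on the messages.

\introparagraph{Our Contributions}
All results concern a fixed full Conjunctive Query without self-joins, a constant number $r$ of rounds, and matching databases over a domain of size $n$. Each relation is stored on its own server. We assume that $p=o(m/\log m)$, where $m$ is the smallest cardinality.
\begin{itemize}
\item We give an $r$-round algorithm (Section~\ref{sec:upper}) for arbitrary cardinalities and arbitrary machine speeds. For equal cardinalities its load is $O(m\log n/\norm{\bw}{\tau_r})$, where $\tau^*=\tau_1\geq\tau_2\geq\cdots$ is a sequence of query parameters that we define in Section~\ref{sec:background}. For example, a path with $l$ atoms has $\tau_r=\lceil l/(2r)\rceil$. The case $r=1$ gives, on matching databases, the algorithm for unequal cardinalities that was left open in~\cite{FK}.

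\item Our main result (Section~\ref{sec:lower}) is a lower bound that matches the algorithm up to a factor $O(\log n)$, for every query, every $r$, all cardinalities and all speeds. It holds for randomized algorithms with bounded error, unlimited computation and arbitrary encodings.

\item We then allow the machines to exchange data among themselves in any number of steps (Section~\ref{sec:shuffle}). If $r=1$, or if the query is tree-like and the cardinalities are equal, the lower bound persists until the machines exchange $\Omega(m)$ bits in total. For connected queries with equal cardinalities, this determines in both cases the optimal load of a cluster with storage bandwidths $\bw$ and machine-to-machine bandwidths $\bw'$. Up to a factor $O(\log n)$, it is
\[
\min\Big\{\frac{m}{\norm{\bw}{\tau_r}},\ \frac{m}{\norm{\bw}{1}}+\frac{m}{\norm{\bw'}{1}}\Big\}.
\]
\end{itemize}

\introparagraph{Technical Ideas}
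The algorithm is simple. In the first round, it partitions a set of \emph{seed} atoms by hashing, as HyperCube~\cite{AU} does. In each later round, it reaches one more layer of atoms by semijoins~\cite{BC}. The lower bound shows that nothing else helps, and it has three parts.

First, we put a fair coin on every tuple. To output an answer, a machine must know that all its coins came up heads. This lets us replace the output of a machine by small sets of tuples, which the servers choose \emph{without} seeing each other's last replies. Second, we follow the protocol round by round, and describe each relation as a few exposed tuples together with a remainder that looks random. The order in which the tuples of an answer become exposed defines a set of seeds, namely the atoms that are exposed no later than their neighbors. Seeds of the same round can be correlated through hashing, and Friedgut's inequality bounds what this gains. Third, independent random matchings have almost no answers when the query is cyclic. We therefore plant answers, and hide them among independent random tuples from which no server can tell them apart.

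\section{Related Work}

\introparagraph{MPC Algorithms}
Beame et al.~\cite{BKS} proved that HyperCube is optimal in one round on matching databases, and the use of Friedgut's inequality for such bounds is theirs. Frisk and Koutris~\cite{FK} introduced the heterogeneous model and the idea of covering the output space with one hyperrectangle per machine. They proved the one-round lower bound for all cardinalities. They matched it for equal cardinalities, and for four classes of queries with unequal cardinalities. For worst-case inputs, a counting argument gives a lower bound for arbitrary encodings that is the same for every constant number of rounds~\cite{KBS}; see~\cite{kjoin} for recent algorithms. We know of no earlier tight tradeoff between rounds and load for general joins that allows arbitrary encodings. Our model is weaker than MPC, and we do not remove the tuple-based restriction for MPC itself. Strong round lower bounds in that model are known to face barriers from circuit complexity~\cite{RVW}.

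\introparagraph{Topology-aware and Adaptive Models}
The topology-aware model~\cite{BKSid} gives each link its own bandwidth, and joins of two relations have been analyzed on symmetric trees~\cite{HKB,HK}. Section~\ref{sec:shuffle} treats an asymmetric network with two kinds of links. In the adaptive MPC model~\cite{AMPC}, machines read adaptively from a key-value store, and lower bounds follow from query complexity~\cite{CMT}. Our servers return arbitrary functions of their data, so we need communication complexity instead.

\introparagraph{Pointer Chasing}
The path query is a version of pointer chasing~\cite{NW,Y}. The work closest to ours in technique is that of Mao, Yang and Zhang~\cite{MYZ}. They apply the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW} along a protocol, and bound the probability that a pointer lands on a coordinate that has already been fixed. We take this method from them, in the language of spread families~\cite{KZ}. We must bound the probability of several such events at once, on an arbitrary hypergraph, when the servers can correlate them. Section~\ref{sec:shuffle} uses a standard device: an exponentially small tail bound permits a union bound over all values of some side information (see, e.g.,~\cite{KSW}).

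\section{Background}
\label{sec:background}

\introparagraph{Conjunctive Queries}
We fix a full Conjunctive Query (CQ) without self-joins,
\[
q(x_1,\dots,x_k)\dl S_1(\mathbf{y}_1),\dots,S_l(\mathbf{y}_l).
\]
Atom $S_j$ has $d_j\geq 1$ distinct variables. For an assignment $a\in[n]^k$, we write $a_j$ for its projection on the variables of $S_j$. Two assignments are \emph{disjoint} if they differ on every variable. Two atoms are \emph{adjacent} if they share a variable, and distances between atoms refer to this adjacency. The query is \emph{tree-like} if the bipartite graph that links each atom to its variables is a tree. In that case, $\sum_j d_j=k+l-1$.

A \emph{fractional edge packing} of a set $A\subseteq[l]$ of atoms is a nonnegative vector $\bu=(u_j)_{j\in A}$ in which the atoms that contain any one variable have total weight at most $1$. We write $\tau^*(A)$ for the largest value of $\sum_j u_j$. By duality, this is the fractional vertex cover number of $A$.

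\introparagraph{Inputs}
In a \emph{matching database}, no two tuples of a relation agree on an attribute. The input is any matching database $I$ over $[n]$ with $|S_j|\leq m_j$, for known integers $2\leq m_j\leq n$. Let $m=\min_j m_j$. Logarithms have base two, and all constants may depend on $q$ and $r$. We assume throughout that
\begin{equation}
\label{eq:size}
p\log m\leq\delta m\qquad\text{for a sufficiently small constant }\delta>0.
\end{equation}

\introparagraph{Computation Model}
There are $l$ storage servers and $p$ machines, and they share a random string. Server $j$ holds $S_j$, which is also the placement used for the lower bounds in~\cite{BKS,FK}. There are $r$ synchronous rounds. In each round, every machine sends a request to every server. Requests are free of charge and may depend on all replies that the machine received in earlier rounds. Server $j$ replies with a bit string, which is an arbitrary function of $S_j$, the random string, and the requests of that machine so far. At the end, each machine outputs a set of tuples. On every input, the union of these sets must equal $q(I)$ with probability at least $2/3$.

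An algorithm has \emph{budgets} $b_1,\dots,b_p$ if machine $c$ never receives more than $b_c$ bits from the servers in total. Given weights $\bw=(w_1,\dots,w_p)$ with $w_c>0$, its \emph{load} is $\max_c b_c/w_c$. We call any transfer of information between machines a \emph{shuffle}, whether it is direct or passes through storage. There are no shuffles until Section~\ref{sec:shuffle}.

\introparagraph{Seeds}
Our bounds are expressed by the following quantities.

\begin{definition}
A set $A\subseteq[l]$ is an \emph{$r$-seed} if every atom is within distance $r-1$ of some atom in $A$. For $b\geq 0$, let
\[
\phi_A(b)=\min_{\bu}\prod_{j\in A}\Big(\frac{b}{m_j}\Big)^{u_j},\qquad
\phi_r(b)=\max_{A}\phi_A(b),\qquad
\tau_r=\min_A\tau^*(A),
\]
where $\bu$ ranges over the fractional edge packings of $A$, the set $A$ ranges over the $r$-seeds, and $0^0=1$. Let $L_r^*$ be the smallest $L$ such that $\sum_{c\in[p]}\phi_r(Lw_c)\geq 1$.
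\end{definition}

One should think of $\phi_r(b)$ as the fraction of the answers that a machine with budget $b$ can find. If all cardinalities equal $m$, then $\phi_r(b)=\min\{1,b/m\}^{\tau_r}$ and $L_r^*=m/\norm{\bw}{\tau_r}$. The only $1$-seed is $[l]$, so $L_1^*$ is the lower bound of~\cite{FK}.

\begin{example}
Consider a path with $l$ binary atoms. Every set of its atoms has an integral optimal vertex cover. The atoms that contain a given variable are within distance $r-1$ of at most $2r$ atoms, which are consecutive. Hence $\tau_r=\lceil l/(2r)\rceil$, and the exponent reaches $1$ only at $r=\lceil l/2\rceil$. The clique on $k$ variables has $\tau_1=k/2$ and $\tau_2=1$, since the atoms that contain $x_1$ form a $2$-seed. Fractional values also occur after the first round. The query with atoms
\[
S_1(x,y,x'),\ S_2(y,z,y'),\ S_3(z,x,z'),\ S_4(x'),\ S_5(y'),\ S_6(z')
\]
has $(\tau_1,\tau_2,\tau_3)=(3,3/2,1)$.
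\end{example}

\section{The Upper Bound}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Let $q$ be a full CQ without self-joins, and assume~\eqref{eq:size}. If $\sum_{c\in[p]}\phi_r(b_c)\geq 1$, then $q$ can be computed on matching databases in $r$ rounds without shuffles, with budgets $O(b_c\log n)$ and error probability $O(m^{-5})$. In particular, load $O(L_r^*\log n)$ is achievable.
\end{theorem}

As in~\cite{FK}, we hash the possible answers into a cube and cover the cube with hyperrectangles that belong to the machines. We first choose their sides and then their positions.

\subsection{Partitioning the Space}

\begin{lemma}
\label{lem:phi}
For $b>0$, $\phi_A(b)$ is the largest volume $\prod_i\lambda_i$ over all side lengths $\lambda_1,\dots,\lambda_k\in(0,1]$ that satisfy
\begin{equation}
\label{eq:box}
m_j\prod_{x_i\in S_j}\lambda_i\leq b\qquad\text{for all }j\in A.
\end{equation}
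Moreover, $\phi_r$ is nondecreasing, and for all $b,b'\geq0$ and $\gamma\geq 1$:
\begin{enumerate}
\item $\phi_r(b)\leq\min\{1,b/m\}$;
\item $\min\{1,\gamma\,\phi_r(b)\}\leq\phi_r(\gamma b)\leq\gamma^l\phi_r(b)$;
\item $\phi_r(b+b')\leq 2^l\,(\phi_r(b)+b'/m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e_i=-\log\lambda_i$. Maximizing the volume means minimizing $\sum_i e_i$ subject to $e_i\geq0$ and $\sum_{x_i\in S_j}e_i\geq\log(m_j/b)$ for $j\in A$. The dual program maximizes $\sum_{j\in A}u_j\log(m_j/b)$ over the fractional edge packings of $A$. This proves the first claim.

Monotonicity is clear. For item 1, take $\bu=0$ or a unit vector. The right inequality in item 2 holds because $\sum_j u_j\leq l$. For the left one, lengthen the sides of an optimal hyperrectangle until its volume has grown by a factor $\gamma$ or all sides equal $1$. No product in~\eqref{eq:box} grows by more than $\gamma$. Item 3 follows from items 1 and 2, since $b+b'\leq 2\max\{b,b'\}$.
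\end{proof}

\subsection{Packing Hyperrectangles}

The packing method of~\cite{FK} requires every side to grow with the weight of the machine. We avoid this requirement with a covering lemma for arbitrary shapes. Results of this kind are classical~\cite{Groemer}, and we include a short proof.

\begin{lemma}
\label{lem:cover}
There is a constant $C_k$ such that any finite family of axis-parallel hyperrectangles with sides at most $1$ and total volume at least $C_k$ can be translated to cover $[0,1)^k$.
\end{lemma}

\begin{proof}
Let $\Delta=\sum_{t\geq0}(t+1)^{k-1}2^{-t}$ and $C_k=2^kk(\Delta+1)$. Round every side down to a power of two, and assign each hyperrectangle to a direction in which its side is shortest. Some direction $i$ receives rounded volume at least $\Delta+1$. We use only these hyperrectangles.

Consider one shape, and let $2^{-t}$ be its side in direction $i$. Copies of this shape tile a slab that has thickness $2^{-t}$ in direction $i$ and length $1$ in all other directions. Form as many complete slabs as possible. The unused copies have total volume less than $2^{-t}$. At most $(t+1)^{k-1}$ shapes have this value of $t$, so the unused volume over all shapes is at most $\Delta$. The slabs therefore have total thickness at least $1$, and we stack them in direction $i$.
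\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We leave the machines with $b_c<\log m$ idle. By Lemma~\ref{lem:phi} and~\eqref{eq:size}, they contribute at most $1/2$ to $\sum_c\phi_r(b_c)$. For each other machine $c$, choose an $r$-seed $A_c$ and a hyperrectangle of volume $\phi_r(b_c)$ that satisfies~\eqref{eq:box} for $A_c$ and $b_c$. Give the machine $\lceil 2C_k\rceil$ copies of it. By Lemma~\ref{lem:cover}, we can position the copies of all machines so that they cover $[0,1)^k$. Let $h_1,\dots,h_k:[n]\to[0,1)$ be independent uniformly random functions. For each of its copies $\Lambda$, machine $c$ does the following.
\begin{enumerate}
\item In round $1$, for every $j\in A_c$, it fetches the tuples of $S_j$ whose hash vector lies in the projection of $\Lambda$ on $S_j$. The server truncates its reply to at most $6b_c$ tuples.
\item In round $t\geq2$, it handles every atom $S_j$ at distance $t-1$ from $A_c$. It picks an adjacent atom $S_{j'}$ at distance $t-2$ and a shared variable $x$. It then fetches the tuples of $S_j$ that agree on $x$ with a tuple it has fetched from $S_{j'}$.
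\end{enumerate}
Finally, the machine outputs the join of the fetched tuples.

Since $S_j$ is a matching, step 2 fetches no more tuples from $S_j$ than were fetched from $S_{j'}$. So machine $c$ receives $O(b_c)$ tuples, which take $O(b_c\log n)$ bits. The tuples of a matching have independent hash vectors, and by~\eqref{eq:box} the expected number of tuples that qualify in step 1 is at most $b_c$. By the Chernoff bound (Appendix~\ref{app:ineq}), a given reply is truncated with probability at most $2^{-6b_c}\leq m^{-6}$. There are $O(p)=O(m)$ replies.

Suppose that no reply is truncated, and let $a$ be an answer. Its hash vector lies in some copy $\Lambda$. The owner of $\Lambda$ fetches $a_j$ for every seed atom, and by induction on the distance it fetches $a_j$ for every atom. Hence it outputs $a$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
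For every full CQ $q$ without self-joins and every $r\geq1$, there is a constant $\varepsilon>0$ with the following property. Under assumption~\eqref{eq:size}, if an $r$-round algorithm without shuffles computes $q$ on matching databases with budgets $b_1,\dots,b_p$, then
\[
\sum_{c\in[p]}\phi_r(b_c)\geq\varepsilon.
\]
\end{theorem}

By item 2 of Lemma~\ref{lem:phi}, the conclusion implies that $\sum_c\phi_r(b_c/\varepsilon)\geq1$. So whenever any algorithm works with budgets $b_c$, the algorithm of Theorem~\ref{thm:upper} works with budgets $O(b_c\log n)$. This statement does not depend on the cost functions of the machines. For linear costs, it gives the following.

\begin{corollary}
\label{cor:main}
Under assumption~\eqref{eq:size}, the optimal $r$-round load without shuffles on matching databases is $\Omega(L_r^*)$ and $O(L_r^*\log n)$. If all cardinalities equal $m$, then $L_r^*=m/\norm{\bw}{\tau_r}$.
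\end{corollary}

We prove Theorem~\ref{thm:lower} by bounding the number of answers that a single machine finds. By a \emph{$b$-bit protocol} we mean a deterministic $r$-round interaction between one machine and the servers, in which every reply has at most $b$ bits. Each reply then has fewer than $2^{b+1}$ possible values. The output $O$ of the machine is a function of the replies.

A random finite set $Y$ is \emph{$\kappa$-spread} if $\Pr[Z\subseteq Y]\leq\kappa^{|Z|}$ for every set $Z$. We use the following form of the density-restoring partition~\cite{GPW,KZ}, which we prove in Appendix~\ref{app:spread}.

\begin{lemma}
\label{lem:spread}
Let $Y$ be a $\kappa$-spread random subset of a finite set, where $\kappa>0$. Let $\cR$ be a set of possible values of $Y$, and let $\gamma>1$. Then $\cR$ can be split into parts, each with a \emph{kernel} $Z$ that is contained in all its members, such that:
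\begin{enumerate}
\item conditioned on $Y$ lying in a part with kernel $Z$, the set $Y\setminus Z$ is $\gamma\kappa$-spread;
\item for every $z\geq0$, the probability that $Y$ lies in a part with $|Z|\geq z$ is at most $\gamma^{-z}$.
\end{enumerate}
\end{lemma}

\subsection{The Input Distribution}

Let
\[
\eta=\frac{1}{8kl},\qquad \rho=\frac{\eta m}{n^k},\qquad \theta_j=\frac{\eta m_j}{n^{d_j}},\qquad \mu=n^k\prod_{j\in[l]}\theta_j.
\]
We draw the following sets, with all choices independent.
\begin{itemize}
\item The set $\cC$ of \emph{candidates} contains each assignment in $[n]^k$ with probability $\rho$.
\item The \emph{noise} $N_j$ contains each tuple in $[n]^{d_j}$ with probability $\theta_j$.
\item The set $X_j$ contains each tuple in $[n]^{d_j}$ with probability $1/2$. We call these choices the \emph{coins}.
\end{itemize}
The \emph{skeleton} of atom $j$ is $T_j=N_j\cup\{a_j:a\in\cC\}$. If $|T_j|>m_j$, we let $S_j=\emptyset$. Otherwise, $S_j$ consists of the tuples in $T_j\cap X_j$ that do not agree with another tuple of $T_j$ on any attribute. The result is always a valid input, and $S_j$ is a function of $T_j$ and $T_j\cap X_j$.

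A candidate is \emph{good} if it belongs to $q(I)$ and is disjoint from every other candidate. Let $G$ be the number of good candidates. They use distinct tuples of every relation, so $G\leq m$.

\begin{lemma}
\label{lem:many}
$\E[G]\geq 2^{-l-1}\eta m$.
\end{lemma}

\begin{proof}
Condition on $a\in\cC$, and recall that $m_j\leq n$. Another candidate agrees with $a$ on some variable with probability at most $k\rho n^{k-1}\leq k\eta$. For each $j$, a tuple of $N_j\setminus\{a_j\}$ agrees with $a_j$ on some attribute with probability at most $d_j\theta_jn^{d_j-1}\leq k\eta$. The event $|T_j|>m_j$ requires $|T_j\setminus\{a_j\}|\geq m_j$, which has probability at most $2\eta$ by Markov's inequality. These probabilities sum to at most $4kl\eta=1/2$. If none of the events occurs, then $a$ is good as soon as $a_j\in X_j$ for all $j$, which has probability $2^{-l}$. Finally, the expected number of candidates is $\eta m$.
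\end{proof}

\subsection{From Outputs to Selected Tuples}

\begin{definition}
A \emph{$z$-selection} for a protocol consists of sets $F_j\subseteq T_j$ with $|F_j|\leq z$, where $F_j$ is a function of $T_j$, $X_j$ and the replies of rounds $1,\dots,r-1$. An assignment $a$ is \emph{selected} if $a_j\in F_j$ for all $j$.
\end{definition}

Note that $F_j$ may not depend on the last replies of the other servers. It also may not depend on which tuples of $T_j$ are noise.

\begin{lemma}
\label{lem:select}
For every $b$-bit protocol and every integer $K\geq1$, there is a $z$-selection with $z=O(b+K)$ that has the following property. For every choice of skeletons, with probability at least $1-(l+1)2^{-K}$ over the coins, either $O\not\subseteq q(I)$, or every set of pairwise disjoint assignments in $O$ has at most $3lK$ members that are not selected.
\end{lemma}

\begin{proof}
Let $\beta=lr(b+1)$ and $z=2(\beta+K)$. Fix the skeletons, and let $Y_j=T_j\cap X_j$. These sets are independent and $\frac12$-spread. Let $\pi$ be a possible list of all replies of rounds $1,\dots,r-1$. It determines the requests of all $r$ rounds. For a string $\omega$, let $\cR_j(\pi,\omega)$ be the set of values of $Y_j$ for which server $j$, given these requests, sends the replies listed for it in $\pi$ and then sends $\omega$. This set depends on the skeletons only through $T_j$. Split it by Lemma~\ref{lem:spread} with $\gamma=3/2$, breaking ties by a fixed rule.

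In an execution, let $\pi$ be the actual list and let $\omega_j$ be the last reply of server $j$. Let $Z_j$ be the kernel of the part of $\cR_j(\pi,\omega_j)$ that contains $Y_j$. Put $F_j=Z_j$ if $|Z_j|\leq z$, and $F_j=\emptyset$ otherwise. Since $\omega_j$ is a function of $T_j$, $X_j$ and $\pi$, this is a $z$-selection. There are at most $2^\beta$ pairs $(\pi,\omega)$, so
\[
\Pr[\,|Z_j|>z\text{ for some }j\,]\leq l\,2^\beta(2/3)^z\leq l\,2^{-K}.
\]

The replies equal $(\pi,\omega_1,\dots,\omega_l)$ exactly when $Y_j\in\cR_j(\pi,\omega_j)$ for every $j$. Now condition on all replies and on the $l$ parts. This fixes $O$ and the kernels, and each $Y_j\setminus Z_j$ is $\frac34$-spread. Let $W_j=\{a_j:a\in O\}\setminus Z_j$. The event $O\subseteq q(I)$ requires $W_j\subseteq Y_j\setminus Z_j$. So if $|W_j|\geq3K$ for some $j$, this event has conditional probability at most $(3/4)^{3K}\leq2^{-K}$.

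Thus, with probability at least $1-(l+1)2^{-K}$, either $O\not\subseteq q(I)$, or $F_j=Z_j$ and $|W_j|<3K$ for all $j$. In the second case, every unselected member of $O$ has a projection in some $W_j$. Disjoint assignments have distinct projections, and the claim follows.
\end{proof}

\subsection{Counting the Selected Answers}

For a set $P$ of assignments, let $D_K(P)$ be the number of ordered $K$-tuples of pairwise disjoint members of $P$. In particular, $D_1(P)=|P|$. Theorem~\ref{thm:lower} needs only $K=1$, and we use larger $K$ in Section~\ref{sec:shuffle}.

We first count the selected assignments that are formed by noise tuples. The expected number of all assignments formed by noise tuples is $\mu$.

\begin{lemma}
\label{lem:count}
There is a constant $C$ with the following property. Fix a $b$-bit protocol, a $z$-selection, the candidates and the coins, so that only the noise is random. Let
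\[
Q=\{a\in[n]^k: a_j\in F_j\cap N_j\text{ for all }j\}.
\]
Then $Q$ can be split into random classes $Q_{\mathbf t}$, indexed by $\mathbf t\in[r]^l$, such that for all $\mathbf t$ and all $K\geq1$,
\[
\E[D_K(Q_{\mathbf t})]\leq\big(C\mu\,\phi_r(b+z+K)\big)^K.
\]
\end{lemma}

\begin{proof}
\emph{Exposing tuples.}
For $t=0,\dots,r-1$ we define a history $H_t$, which determines the replies of the first $t$ rounds and disjoint sets $Z_j^1,\dots,Z_j^t\subseteq N_j$ for each $j$. We maintain the following invariant. Conditioned on $H_t$, the sets $N_1,\dots,N_l$ are independent, and $N_j^t=N_j\setminus(Z_j^1\cup\dots\cup Z_j^t)$ is $2^t\theta_j$-spread. This holds for the empty history $H_0$.

Let $1\leq t\leq r-1$ and condition on $H_{t-1}$. The reply of server $j$ in round $t$ is now a function of $N_j^{t-1}$. For each possible reply, split the values of $N_j^{t-1}$ that produce it by Lemma~\ref{lem:spread} with $\gamma=2$. Let $Z_j^t$ be the kernel of the part that contains the actual value. We obtain $H_t$ by adding these $l$ parts to $H_{t-1}$. Each part constrains only one $N_j$, so the invariant is preserved. In the last round, we let $Z_j^r=F_j\cap N_j^{r-1}$. By the definition of a selection, this is a function of $N_j$ once $H_{r-1}$ is given.

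Let $\kappa_j=2^r\theta_j$ and $y=3(b+z+K)$. For every $t\in[r]$, conditioned on any value of $H_{t-1}$:
\begin{enumerate}
\item[(a)] the sets $Z_1^t,\dots,Z_l^t$ are independent;
\item[(b)] $Z_j^t$ is $\kappa_j$-spread, because it is a subset of $N_j^{t-1}$;
\item[(c)] $\E[\,|Z_j^t|^K\,]\leq y^K$.
\end{enumerate}
For $t=r$, item (c) holds because $|Z_j^r|\leq z$. For $t<r$, summing item 2 of Lemma~\ref{lem:spread} over the possible replies gives $\Pr[\,|Z_j^t|\geq b+1+v\,]\leq2^{-v}$ for all $v\geq0$. A nonnegative variable with tail $2^{-v}$ has $K$-th moment at most $K!/(\ln2)^K\leq(2K)^K$. By Minkowski's inequality, $\E[\,|Z_j^t|^K\,]\leq(b+1+2K)^K\leq y^K$.

\emph{The seed of a class.}
For $\mathbf t=(t_1,\dots,t_l)$, let $Q_{\mathbf t}$ contain those $a\in Q$ with $a_j\in Z_j^{t_j}$ for all $j$. These classes partition $Q$. Fix $\mathbf t$, and let
\[
A=\{j: t_j\leq t_{j'}\text{ for every atom }j'\text{ adjacent to }j\}.
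\]
From an atom outside $A$, we can step to an adjacent atom whose entry in $\mathbf t$ is smaller. After at most $r-1$ such steps we are in $A$. Hence $A$ is an $r$-seed. Let $\bu$ be a fractional edge packing of $A$ that attains $\phi_A(y/\eta)$.

\emph{One round.}
Let $V_t$ be the set of variables that occur in atoms with $t_j\leq t$. Let $M_t$ be the number of ordered $K$-tuples of pairwise disjoint assignments to $V_t$, all of which satisfy $a_j\in Z_j^{t_j}$ whenever $t_j\leq t$. Then $M_0=1$ and $D_K(Q_{\mathbf t})\leq M_r$. The $K$-tuples counted by $M_{t-1}$ are determined by $H_{t-1}$.

Condition on $H_{t-1}$. For an atom $j$ with $t_j=t$ and distinct tuples $e^1,\dots,e^K\in[n]^{d_j}$, let
\[
f_j(e^1,\dots,e^K)=\kappa_j^{-K}\Pr[e^1,\dots,e^K\in Z_j^t].
\]
Let $f_j=0$ if the tuples are not distinct. By (b), we have $0\leq f_j\leq1$. By (c), the average of $f_j$ over all its arguments satisfies
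\[
\operatorname{avg}f_j\leq\Big(\frac{y}{\kappa_jn^{d_j}}\Big)^K\leq\Big(\frac{y}{\eta m_j}\Big)^K.
\]
Every $K$-tuple counted by $M_t$ extends one that is counted by $M_{t-1}$. Fix a $K$-tuple of the latter kind. An extension chooses a vector in $[n]^K$ for each variable in $V_t\setminus V_{t-1}$. By (a), the expected number of its extensions that are counted by $M_t$ is at most
\[
n^{K|V_t\setminus V_{t-1}|}\prod_{j:t_j=t}\kappa_j^K\cdot\operatorname{avg}\prod_{j:t_j=t}f_j,
\]
where the average is over these vectors.

Let $A_t=\{j\in A:t_j=t\}$. For $j\notin A_t$ we use the bound $f_j\leq1$, and for $j\in A_t$ we use $f_j\leq f_j^{u_j}$. By the definition of $A$, an atom in $A_t$ has no variable in $V_{t-1}$. So the average runs over all the arguments of its function $f_j$, and Friedgut's inequality (Appendix~\ref{app:ineq}) gives
\[
\operatorname{avg}\prod_{j:t_j=t}f_j\leq\prod_{j\in A_t}(\operatorname{avg}f_j)^{u_j}\leq\prod_{j\in A_t}\Big(\frac{y}{\eta m_j}\Big)^{Ku_j}.
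\]
We conclude that
\[
\E[M_t\mid H_{t-1}]\leq M_{t-1}\cdot\Big(n^{|V_t\setminus V_{t-1}|}\prod_{j:t_j=t}\kappa_j\prod_{j\in A_t}\Big(\frac{y}{\eta m_j}\Big)^{u_j}\Big)^K.
\]

\emph{All rounds.}
The factor on the right does not depend on the history. Multiplying these factors over $t\in[r]$ gives
\[
\E[M_r]\leq\big(2^{rl}\mu\,\phi_A(y/\eta)\big)^K.
\]
Since $A$ is an $r$-seed, Lemma~\ref{lem:phi} gives $\phi_A(y/\eta)\leq(3/\eta)^l\phi_r(b+z+K)$.
\end{proof}

We now transfer this bound from the noise to the candidates.

\begin{lemma}
\label{lem:plant}
There is a constant $C'\geq C$ with the following property. Fix a $b$-bit protocol and a $z$-selection, and let $P$ be the set of selected candidates. If $K=1$ or $r=1$, then
\[
\E[D_K(P)]\leq\big(C'm\,\phi_r(b+z+K)\big)^K.
\]
\end{lemma}

\begin{proof}
Fix pairwise disjoint assignments $a^1,\dots,a^K$. Let $\mathcal E_1$ be the event that they are all candidates, and let $\mathcal E_2$ be the event that $a^1_j,\dots,a^K_j\in N_j$ for all $j$. These events have probabilities $\rho^K$ and $\prod_j\theta_j^K$. Conditioning on either one has the same effect on the joint distribution of the skeletons: it adds the tuples $a^1_j,\dots,a^K_j$ to each unconditioned $T_j$. Whether an assignment is selected depends only on the skeletons and the coins. Hence the probability that all $K$ assignments are selected is the same given $\mathcal E_1$ as given $\mathcal E_2$. Summing over $a^1,\dots,a^K$, we obtain
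\[
\E[D_K(P)]=\Big(\frac{\rho}{\prod_j\theta_j}\Big)^K\E[D_K(Q)]=\Big(\frac{\eta m}{\mu}\Big)^K\E[D_K(Q)].
\]
If $K=1$, or if $r=1$ so that there is only one class, then $D_K(Q)=\sum_{\mathbf t}D_K(Q_{\mathbf t})$. It remains to apply Lemma~\ref{lem:count} for each value of the candidates and the coins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the budgets are integers. Run the algorithm on our distribution. Let $G_c$ be the number of good candidates that machine $c$ outputs if its output is contained in $q(I)$, and let $G_c=0$ otherwise. Whenever the algorithm is correct, $\sum_cG_c\geq G$. It is correct with probability at least $2/3$ on every input, so Lemma~\ref{lem:many} gives
\begin{equation}
\label{eq:demand}
\sum_{c\in[p]}\E[G_c]\geq\tfrac23\,\E[G]=\Omega(m).
\end{equation}

Fix the random string. Machine $c$ now runs a $b_c$-bit protocol. Take the selection of Lemma~\ref{lem:select} with parameter $\lceil\log m\rceil$, so that $z=O(b_c+\log m)$. Good candidates are pairwise disjoint. Therefore $G_c\leq|P|+3l\lceil\log m\rceil$, except with probability $O(1/m)$, and $G_c\leq m$ always. Lemma~\ref{lem:plant} with $K=1$ and Lemma~\ref{lem:phi} give
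\[
\E[G_c]\leq C'm\,\phi_r(b_c+z+1)+O(\log m)=O\big(m\,\phi_r(b_c)+\log m\big).
\]
We average over the random string and sum over the machines. Together with~\eqref{eq:demand}, this shows that $\sum_c\phi_r(b_c)+(p\log m)/m=\Omega(1)$. The theorem follows when $\delta$ in~\eqref{eq:size} is small enough.
\end{proof}

\section{Communication Between Machines}
\label{sec:shuffle}

We now allow shuffles. Before, between and after the $r$ rounds, the machines may run any protocol among themselves, with any number of steps. An algorithm has \emph{shuffle budgets} $s_1,\dots,s_p$ if everything that machine $c$ observes from other machines, including senders and arrival times, is encoded in a string of at most $s_c$ bits. For $r=1$, this is the MPC model with input servers and an unlimited number of rounds, where the traffic of the first round and the total later traffic are counted separately.

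\subsection{Lower Bound}

\begin{theorem}
\label{thm:shuffle}
Let $q$ be a full CQ without self-joins, and assume~\eqref{eq:size}. Suppose that either
\begin{enumerate}
\item[(i)] $r=1$, or
\item[(ii)] $q$ is tree-like and all cardinalities equal $m$.
\end{enumerate}
If an $r$-round algorithm computes $q$ on matching databases with budgets $b_c$ and shuffle budgets $s_c$, then
\[
\sum_{c\in[p]}\phi_r(b_c)+\frac1m\sum_{c\in[p]}s_c=\Omega(1).
\]
\end{theorem}

The proof does not use how the shuffled bits are produced. They could be chosen by an oracle that sees the whole database.

\begin{proof}
In case (i), we use the distribution and the variables $G$ and $G_c$ from Section~\ref{sec:lower}.

In case (ii), we use only the values in $[m]$, so we may take $n=m$. We also let $\cC=\emptyset$. Since $q$ is tree-like,
\[
\mu=\eta^l\,m^{k+l-\sum_jd_j}=\eta^lm.
\]
We call every answer good, and define $G$ and $G_c$ accordingly. Distinct answers of a connected query on a matching database are disjoint, so again $G\leq m$. The proof of Lemma~\ref{lem:many}, conditioned on $a_j\in N_j$ for all $j$ in place of $a\in\cC$, gives $\E[G]\geq2^{-l-1}\mu$. Thus~\eqref{eq:demand} holds in both cases.

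Fix the random string and a machine $c$, and assume that its budgets are integers. For each string $\sigma$ of at most $s_c$ bits, consider the protocol in which the machine acts as if it had received $\sigma$ from the other machines. We truncate every reply to $b_c$ bits and define the behavior arbitrarily where the algorithm does not specify it. This is a $b_c$-bit protocol. On every input, the real execution of machine $c$ agrees with one of these protocols, and there are fewer than $2^{s_c+1}$ of them.

Let $K=s_c+1+\lceil\log m\rceil$. For each $\sigma$, take the selection of Lemma~\ref{lem:select} with this $K$, and let
\[
v=\big\lceil\max\{2K,\ 4C'm\,\phi_r(b_c+z+K)\}\big\rceil.
\]
A set with $v$ pairwise disjoint members has $D_K\geq(v/2)^K$. In case (i), Lemma~\ref{lem:plant} and Markov's inequality show that at least $v$ good assignments are selected with probability at most $2^{-K}$. In case (ii), we have $T_j=N_j$, so all selected assignments lie in $Q$. Since $\mu\leq m$, Lemma~\ref{lem:count} and Markov's inequality show that a given class contains at least $v$ good assignments with probability at most $2^{-K}$. In both cases, fewer than $r^lv$ good assignments are selected, except with probability $r^l2^{-K}$.

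We add the failure probability from Lemma~\ref{lem:select} and take a union bound over $\sigma$. Except with probability $2^{s_c+1}(r^l+l+1)2^{-K}=O(1/m)$, the real execution has $G_c\leq r^lv+3lK$. Since $G_c\leq m$ and $z=O(b_c+K)$, Lemma~\ref{lem:phi} gives
\[
\E[G_c]=O\big(m\,\phi_r(b_c)+s_c+\log m\big).
\]
Summing over the machines and applying~\eqref{eq:demand} and~\eqref{eq:size} completes the proof.
\end{proof}

\subsection{Upper Bound}

Give each machine a second weight $w'_c>0$ for shuffled data, and define the load as $\max_c\max\{b_c/w_c,\ s_c/w'_c\}$. In the cases of the next theorem, one of two strategies is always nearly optimal. Either we shuffle nothing and use Theorem~\ref{thm:upper}, or we shuffle everything and use hash joins.

\begin{theorem}
\label{thm:two}
Let $q$ be a connected full CQ without self-joins, let all cardinalities equal $m$, and assume~\eqref{eq:size}. Suppose that $r=1$ or that $q$ is tree-like. Then the optimal $r$-round load with shuffles on matching databases is $\Omega(\bar L)$ and $O(\bar L\log n)$, where
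\[
\bar L=\min\Big\{\frac{m}{\norm{\bw}{\tau_r}},\ \frac{m}{\norm{\bw}{1}}+\frac{m}{\norm{\bw'}{1}}\Big\}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} achieves the first term. For the second term, call machine $c$ a \emph{reader} if $mw_c/\norm{\bw}{1}\geq\log m$, and a \emph{joiner} if $mw'_c/\norm{\bw'}{1}\geq\log m$. By~\eqref{eq:size}, the readers hold at least half of the total weight in $\bw$, and the joiners hold at least half of the total weight in $\bw'$. In round $1$, each tuple goes to a random reader, chosen with probability proportional to $w_c$. We then order the atoms so that every prefix is connected, and perform $l-1$ binary joins. Each join uses a fresh random function to map the values of one shared variable to joiners, with probability proportional to $w'_c$. Every intermediate result is a matching with at most $m$ tuples. By the Chernoff bound, with probability $1-O(m^{-5})$ every machine $c$ receives $O(mw_c/\norm{\bw}{1})$ tuples from storage and $O(mw'_c/\norm{\bw'}{1})$ tuples from other machines. Any excess is dropped. Each tuple takes $O(\log n)$ bits, including its sender and step number.

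For the lower bound, consider an algorithm with load $L$. By Theorem~\ref{thm:shuffle}, either $\sum_c\phi_r(Lw_c)=\Omega(1)$ or $L\norm{\bw'}{1}=\Omega(m)$. In the first case, $L=\Omega(m/\norm{\bw}{\tau_r})$. It remains to show that $L\norm{\bw}{1}=\Omega(m)$ always holds. A single machine can simulate the whole cluster in $r$ rounds without shuffles, if each server concatenates its $p$ replies in a self-delimiting code. This machine has budget $O(L\norm{\bw}{1}+p)$. By Theorem~\ref{thm:lower} and item 1 of Lemma~\ref{lem:phi}, its budget is $\Omega(m)$. The claim now follows from~\eqref{eq:size}.
\end{proof}

\begin{example}
Consider the triangle query on $p$ identical machines that read from storage once. If the machines exchange $o(m)$ bits in total, then some machine must read $\Omega(m/p^{2/3})$ bits, regardless of the number of steps and of the encoding. If they may exchange $O(m\log n)$ bits, then it suffices for each machine to read $O(m\log n/p)$ bits.
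\end{example}

\section{Conclusion}

We determined, up to a logarithmic factor, how the load of a join on matching databases depends on the number of rounds between heterogeneous machines and a storage layer. When the machines do not communicate, hashing a seed and extending it by semijoins is within this factor of every algorithm. Two questions remain. First, we have not proved Theorem~\ref{thm:shuffle} for $r\geq2$ when the query is not tree-like or the cardinalities differ. The missing step is a tail bound for the selected candidates, since Lemma~\ref{lem:count} does not control $K$-tuples that mix several classes. Second, our lower bound carries over to any class of inputs that contains the matching databases, but the algorithm does not. The tradeoff for relations with large degrees is open.

\appendix

\section{Friedgut's Inequality and the Chernoff Bound}
\label{app:ineq}

We use Friedgut's inequality~\cite{Friedgut} in the following probabilistic form, which is due to Finner~\cite{Finner}. Let $\xi_1,\dots,\xi_k$ be independent random variables, each uniform on a finite set. For each $j$ in a set $A$ of atoms, let $f_j\geq0$ be a function of $(\xi_i)_{x_i\in S_j}$. Then every fractional edge packing $\bu$ of $A$ satisfies
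\[
\E\Big[\prod_{j\in A}f_j^{u_j}\Big]\leq\prod_{j\in A}\E[f_j]^{u_j}.
\]
The inequality is usually stated with total weight exactly $1$ at every variable. The form above follows by giving the missing weight to unary atoms with the constant function $1$. In Lemma~\ref{lem:count}, $\xi_i\in[n]^K$ lists the $K$ values of $x_i$.

The Chernoff bound that we use is the following~\cite[Theorem 4.4]{MU}. If $B$ is a sum of independent $0/1$ variables and $R\geq6\,\E[B]$, then $\Pr[B\geq R]\leq2^{-R}$.

\section{Restoring Spread}
\label{app:spread}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
We ignore values of probability zero and create the parts one at a time. Let $\cR'\neq\emptyset$ be the set of values in $\cR$ that are not yet in a part. Choose an inclusion-maximal set $Z$ with
\[
\Pr[Z\subseteq Y\mid Y\in\cR']\geq(\gamma\kappa)^{|Z|}.
\]
Such a set exists because the empty set qualifies. The next part $\mathcal P$ consists of the members of $\cR'$ that contain $Z$, and its kernel is $Z$. This part is nonempty, so the process terminates.

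Let $Z'$ be nonempty and disjoint from $Z$. By maximality,
\[
\Pr[Z'\subseteq Y\mid Y\in\mathcal P]=\frac{\Pr[Z\cup Z'\subseteq Y\mid Y\in\cR']}{\Pr[Z\subseteq Y\mid Y\in\cR']}<(\gamma\kappa)^{|Z'|}.
\]
This proves item 1. Since $Y$ is $\kappa$-spread, we also have
\[
\kappa^{|Z|}\geq\Pr[Y\in\mathcal P]\geq(\gamma\kappa)^{|Z|}\Pr[Y\in\cR'],
\]
and so $\Pr[Y\in\cR']\leq\gamma^{-|Z|}$. Consider the first step, if there is one, at which $|Z|\geq z$. At that step, $\cR'$ contains every part whose kernel has size at least $z$. This proves item 2.
\end{proof}

\end{document}
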